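# Optimality of Message Passing Beyond Locally Tree-Like Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

We study node classification on feature-decorated graphs without assuming that the graph is sparse, homogeneous or locally tree-like. Nodes $u,v$ are joined with probability $p_{uv}$ if they share a class and $q_{uv}$ otherwise. Each node carries a feature whose distribution is arbitrary and has signal-to-noise ratio at least $s$. For two equally likely classes, we prove that a message-passing network of depth $O(s^{-1}\log(1/\varepsilon))$, with width independent of the graph, comes within $\varepsilon$ of the Bayes error at every node. The Bayes classifier here sees all the data and has unlimited computation. The only hypothesis on the matrices $p,q$ is that no single pair is very informative: $|p_{uv}-q_{uv}|\le\delta(s,\varepsilon)$. Degrees, geometry and the number of short cycles are unrestricted. The proof rests on a reduction, valid for any number of classes, from inference on the graph to inference on its tree of self-avoiding walks. As a consequence, the limiting Bayes error of a two-class block model on a regular base graph of growing degree does not depend on the base graph.

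## 1 Introduction

Most graph neural networks classify a node by passing messages for a few rounds. The statistical case for this design comes from trees, where message passing computes the posterior exactly. Baranwal, Fountoulakis and Jagannath [5] developed this viewpoint for the sparse contextual stochastic block model (CSBM) with arbitrary feature distributions, and argued that no architecture beyond message passing is needed there. Their comparison is with local classifiers on graphs that are locally trees. They leave open what happens once the radius is large enough to meet cycles, and how message passing fares on graphs that are not sparse and tree-like.

The second question matters because networks with an underlying geometry contain many triangles. Messages in such a network reuse the same evidence, and there is no reason in advance for a few rounds to compete with a global method.

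In this work we show that, for two symmetric classes, a few rounds do compete. Tree-likeness can be replaced by the condition that each individual pair of nodes carries little information. This holds in the sparse CSBM, where edges are informative but rare. It also holds in dense and clustered graphs whose edges are common but weak. The total information at a node may be arbitrarily large.

**Related Work.** For the sparse two-class block model with side information, global optimality of local belief propagation was conjectured in [13, 15]. It was proved for most parameters in [2] and for all parameters by Yu and Polyanskiy [18]. These results assume symmetric side information and use the tree structure of neighbourhoods. With four or more classes, the underlying uniqueness statement can fail [11]. Baranwal [4] studies the depth of the distance-based rule of [5], and notes that it differs from the exact tree posterior beyond depth one. We do not use the results of [5].

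In dense models, the limits of estimation are known for the homogeneous block model [8] and for block-constant noise profiles [7, 12]. The behaviour of approximate message passing is known for general variance profiles [6], but this gives no lower bound on the Bayes error. On arbitrary graphs, information percolation [1, 16] gives lower bounds that are in general not tight. Local algorithms are optimal on amenable graphs with erasure side information [9, 2]. We know of no earlier result that determines the Bayes error at each node for an arbitrary geometry and degree profile.

Our proofs borrow several ideas. These are the tree of self-avoiding walks [17], colour coding [3], revealing a few random labels to decorrelate a posterior [14], and comparison with erasure channels [16]. On trees we use electrical networks [10] and the Bhattacharyya coefficient [2].

**Our Contributions.**

1. For any number of classes, we reduce classification on an arbitrary graph of weak pairs to classification on a tree (Theorem 1). The reduction controls both the network and the unrestricted Bayes classifier, uniformly over models and nodes.
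2. For two symmetric classes, we deduce that bounded-depth message passing is Bayes optimal up to $\varepsilon$, with no condition on degrees or cycles (Theorem 2).
3. We compute the limiting Bayes error on every regular base graph of growing degree (Theorem 3). In the sparse CSBM it equals the limit of the local Bayes errors, so looking as far as the diameter gains nothing.

## 2 Architecture

The network is a version of belief propagation in which random colours stop a message from returning to a node it has already visited.

Let $C$ be the number of classes. Write $|x|$ for the $\ell_1$ norm and $[x]=x/|x|$ for the normalization of $x\in[0,\infty)^C$, with $[0]$ the uniform vector. Products of vectors are entrywise.

The input consists of node features $X_v$ and pair observations $A_{vw}$, such as the entries of an adjacency matrix. The parameters are a depth $\ell$, a number of colours $J$, node encoders $\rho_v(X_v)\in[0,\infty)^C$ and pair encoders $L_{vw}(A_{vw})\in[0,\infty)^{C\times C}$. Each node $v$ also has a *listening set* $N(v)$ of other nodes.

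**Architecture 1.** Give each node an independent uniform colour $\chi(v)\in\{1,\dots,J\}$. At layer $k$, node $v$ stores a vector $H_v^{(k)}(Q)$ for each set $Q$ of at most $\ell-k$ colours. The vectors $H_v^{(0)}(Q)$ are uniform. With $Q'=Q\cup\{\chi(v)\}$,
$$H_v^{(k)}(Q)=\Big[\rho_v(X_v)\prod_{w\in N(v):\ \chi(w)\notin Q'}L_{vw}(A_{vw})\,H_w^{(k-1)}(Q')\Big].$$
The predicted label of $u$ is the index of a largest coordinate of $H_u^{(\ell)}(\emptyset)$.

In logarithmic coordinates, each layer is a sum of messages followed by a softmax. A node stores at most $C(J+1)^\ell$ numbers, whatever the size of the graph. A pair with $A_{vw}=0$ may also send a message, since a missing edge is evidence in a dense graph.

## 3 Theoretical Analysis and Discussion

We first fix the benchmark and the data model. We then state the general reduction, specialize it to two classes, and compare different geometries.

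### 3.1 Global Bayes Optimality

For a node $u$ with label $y_u$, let
$$\mathcal E_u^*=\min_h\Pr\big(h(A,X)\ne y_u\big),$$
where $h$ ranges over all measurable functions of all the data. Let $\mathcal E_u$ be the error of Architecture 1 at $u$, averaged over the colours as well. We bound $\mathcal E_u-\mathcal E_u^*$ for each node of each finite model. No local limit of the graph is needed.

### 3.2 Data Model

The labels $y_1,\dots,y_n$ are independent and uniform on $C$ classes. Given the labels, all features and pair observations are independent. The law of $X_v$ depends on $v$ and $y_v$. The law of $A_{vw}=A_{wv}$ depends on the pair and its two labels. These laws are known and otherwise arbitrary.

We set $\rho_v(x)_i$ to be the density of $X_v$ given $y_v=i$, relative to the marginal law of $X_v$. We set $L_{vw}(a)_{ij}$ to be the density of $A_{vw}$ given $(y_v,y_w)=(i,j)$, relative to its marginal law $\nu_{vw}$. These densities are at most $C$ and $C^2$, respectively. The *information of a pair* is
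$$t_{vw}=\frac1{C^2}\sum_{i,j}\int\big(L_{vw}(a)_{ij}-1\big)^2\,\nu_{vw}(da).$$
Listening sets contain only pairs with $t_{vw}>0$. They have *weight at most $T$* if $\sum_{w\in N(v)}t_{vw}\le T$ for every $v$. A node $v$ is *truncated* if $N(v)$ omits some $w$ with $t_{vw}>0$.

The model is *symmetric two-class* if the labels are $\pm1$ and the law of $A_{vw}$ depends on them only through $y_vy_w$. Then the density of $A_{vw}$ is $1+\theta_{vw}(a)y_vy_w$, where $|\theta_{vw}|\le1$, $\mathbb E\theta_{vw}=0$ and $\mathbb E\theta_{vw}^2=t_{vw}$. No symmetry is required of the features. For an edge present with probability $p$ within classes and $q$ across classes,
$$t=\frac{(p-q)^2}{(p+q)(2-p-q)}\le|p-q|.\tag{1}$$

For an observation $W$ of a uniform sign $y$, define
$$\operatorname{mmse}(W)=\mathbb E\operatorname{Var}(y\mid W),\qquad \operatorname{snr}(W)=\frac1{\operatorname{mmse}(W)}-1.$$
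This signal-to-noise ratio is positive exactly when the two class-conditional laws of $W$ differ.

### 3.3 Optimal Classifier

**Definition 3.1 (Walk tree).** The walk tree of $u$ consists of the sequences $(v_0=u,v_1,\dots,v_k)$ of distinct nodes with $k\le\ell$ and $v_{j+1}\in N(v_j)$. Each sequence is a *copy* of its last node and is joined to its one-step extensions. We generate a fresh instance of the model on this tree, with independent labels, an observation on each edge, and a feature at each vertex of depth less than $\ell$.

Let $b$ be the posterior of the root label given these data. Let $\bar m$ be its posterior when we also reveal the labels at depth $\ell$ and the labels of all copies of truncated nodes. Put
$$\mathcal E_u^{\rm tree}=1-\mathbb E\max_i b_i,\qquad G_u=\mathbb E|\bar m-b|.$$

Thus $G_u$ measures the value of the boundary on the tree. Our first result says that, when pairs are weak, this is the only possible source of suboptimality on the original graph.

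**Theorem 1 (Reduction to the walk tree).** *Fix $C\ge2$, $\ell\ge1$, $T\ge1$ and $\varepsilon>0$. There are $\delta>0$ and $J$ with the following property. Take any $n$, any $C$-class model with $\max t_{vw}\le\delta$, any listening sets of weight at most $T$, and any node $u$. Then $\mathcal E_u^*$, $\mathcal E_u$ and $\mathcal E_u^{\rm tree}$ differ from one another by at most $G_u+\varepsilon$.*

The walk tree need not resemble a neighbourhood of $u$. In a dense model, every node may be within distance two of $u$ and have many copies in the tree, each with its own label. The theorem therefore cannot come from coupling a ball with a tree.

For two symmetric classes, $G_u$ can always be made small. This gives our main result.

**Theorem 2 (Global optimality of message passing).** *For $s\in(0,1]$ and $\varepsilon\in(0,1/2)$ there are $\delta>0$, $J$ and*
$$\ell=O\big(s^{-1}\log(1/\varepsilon)\big),$$
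*depending only on $s$ and $\varepsilon$, with the following property. Take any symmetric two-class model with $\operatorname{snr}(X_v)\ge s$ for all nodes and $t_{vw}\le\delta$ for all pairs. Then Architecture 1, with suitable listening sets, satisfies*
$$\mathcal E_u\le\mathcal E_u^*+\varepsilon\qquad\text{for every node }u.$$

Each listening set is any maximal set of weight at most a constant $T(s,\varepsilon)$. By (1), the theorem covers all edge probabilities with $|p_{vw}-q_{vw}|\le\delta$. This includes degree-corrected and latent-position models with known parameters, and mixtures of homophilous and heterophilous pairs.

Some restriction on pairs is necessary for this architecture. On a triangle with noiseless pair observations and distinct colours, it counts the features of the other two nodes twice. This is strictly suboptimal for Gaussian features.

### 3.4 Comparative Study

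We now compare different geometries with the same degree. Fix a known $D$-regular *base graph* and two classes. Retain each base edge with probability $p$ if its endpoints share a class, and with probability $q$ otherwise. Features have fixed laws $\mathbb P_+\ne\mathbb P_-$. The complete base graph gives the CSBM.

**Theorem 3 (The geometry does not matter).** *Along any sequence of $D$-regular base graphs with $D\to\infty$, the following limits hold uniformly in $u$.*

1. *Let $p=a/D$ and $q=b/D$ for fixed $a,b\ge0$ with $a+b>0$. Then $\mathcal E_u^*\to\lim_{k\to\infty}e_k$. Here $e_k$ is the Bayes error for the root of the $\operatorname{Poi}(\frac{a+b}2)$ Galton–Watson tree with edge correlation $\frac{a-b}{a+b}$, given the tree and its features to depth $k$.*
2. *Let $\mathbb P_\pm=\mathcal N(\pm\mu,\sigma^2I)$ and $\gamma=\|\mu\|_2/\sigma$. Suppose that $\max|\theta|\to0$ and $Dt\to\Lambda<\infty$. Then $\mathcal E_u^*\to\Phi(-\sqrt c)$, where $\Phi$ is the standard normal distribution function and $c$ is the smallest nonnegative solution of*
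$$c=\gamma^2+\Lambda\,\mathbb E\tanh^2(c+\sqrt c\,g),\qquad g\sim\mathcal N(0,1).\tag{2}$$

For the sparse CSBM, the first part identifies local and global Bayes optimality for arbitrary feature laws. Local classifiers here see the edges of the neighbourhood as well as the features and distances used in [5].

The second part applies, for instance, to $p,q=\frac12\pm\frac12\sqrt{\Lambda/D}$. A power of a cycle, in which a constant fraction of the pairs of neighbours are adjacent, then has the same limiting error as a base graph of large girth. At $\Lambda=0$ we recover the feature-only error $\Phi(-\gamma)$.

## 4 Proofs

### 4.1 Preliminary Results

For a fixed pair, let $e(a)=\max_{i,j}|L(a)_{ij}-1|$, so that $\int e^2\,d\nu\le C^2t$.

**Lemma 4.1.** *Fix the label of one endpoint of a pair. The channel from the other label to the pair observation contracts Kullback–Leibler divergence by a factor of at most $4C^4t$.*

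*Proof.* Write $L_j$ for the densities of the channel. Let $\pi$ be a positive probability vector and let $\sum_jh_j=0$. We claim that
$$\frac{(\sum_jh_jL_j)^2}{\sum_j\pi_jL_j}\le4C^2e^2\sum_j\frac{h_j^2}{\pi_j}.$$
If $e\le1/2$, the denominator is at least $1/2$ and the numerator is at most $e^2|h|^2\le e^2\sum_jh_j^2/\pi_j$. If $e>1/2$, Cauchy–Schwarz bounds the left side by $\sum_jh_j^2L_j/\pi_j\le C^2\sum_jh_j^2/\pi_j$. This proves the claim.

Now integrate over $\nu$, and apply the identity
$$\mathrm{KL}(\pi+h\,\|\,\pi)=\int_0^1(1-r)\sum_j\frac{h_j^2}{\pi_j+rh_j}\,dr$$
and its analogue for the output densities. Inputs with zero coordinates are handled by restricting to their support. ∎

Call $\alpha\in\mathbb C^N$ *admissible* if each $\alpha_i$ is zero or has real part $1/N$. The function $x^\alpha=\prod_{i:\alpha_i\ne0}x_i^{\alpha_i}$, with $0^{\alpha_i}=0$, is continuous on $[0,\infty)^N$ and grows at most linearly.

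**Lemma 4.2.** *Let $\mathcal K$ be the set of probability measures on $[0,\infty)^N$ with second moment at most $M$. Let $g$ be continuous with at most linear growth, and let $\eta>0$. There are $\eta'>0$ and finitely many admissible $\alpha$ such that, for $\Gamma,\Gamma'\in\mathcal K$, the inequalities $|\Gamma(x^\alpha)-\Gamma'(x^\alpha)|<\eta'$ imply $|\Gamma(g)-\Gamma'(g)|<\eta$.*

*Proof.* The set $\mathcal K$ is weakly compact, and all these integrals are continuous on it. It therefore suffices to show that the numbers $\Gamma(x^\alpha)$ determine $\Gamma$.

Exponents with support $I$ give the Fourier transform of $(\log x_i)_{i\in I}$ under the finite measure $\prod_{i\in I}x_i^{1/N}\,\Gamma(dx)$. They thus determine the law of $(x_i)_{i\in I}$ on the event that these coordinates are positive. Descending induction on $I$ then determines $\Gamma$ on each face $\{x:x_i>0\iff i\in I\}$. ∎

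For an observation $W$ of a uniform sign, with densities $f_\pm$, let $\operatorname{BC}(W)=\int\sqrt{f_+f_-}$ be its Bhattacharyya coefficient.

**Lemma 4.3.** *If $W=(W_1,\dots,W_k)$ consists of conditionally independent observations of a uniform sign $y$, then*
$$\operatorname{snr}(W)\ge\sum_j\operatorname{snr}(W_j),\qquad \operatorname{mmse}(W)\le\operatorname{BC}(W)\le\prod_j\operatorname{mmse}(W_j)^{1/2}.$$

*Proof.* Let $x_j=\mathbb E[y\mid W_j]$ and $s_j=\operatorname{snr}(W_j)$. We may assume $0<s_j<\infty$. Since $\mathbb E[x_j\mid y]=y\,\mathbb Ex_j^2$, the variable $x_j/\mathbb Ex_j^2$ equals $y$ plus conditionally centred noise of variance $1/s_j$. The best linear combination of these variables has mean squared error $1/(1+\sum_js_j)$.

For the second claim, $\operatorname{BC}$ is multiplicative. An observation with posterior mean $x$ has $\operatorname{mmse}=\mathbb E(1-x^2)$ and $\operatorname{BC}=\mathbb E\sqrt{1-x^2}$, so $\operatorname{mmse}\le\operatorname{BC}\le\operatorname{mmse}^{1/2}$. ∎

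We also use Minkowski's inequality with exponent $-1$. For positive functions on any measure space,
$$\Big(\int\frac1{f+g}\Big)^{-1}\ge\Big(\int\frac1f\Big)^{-1}+\Big(\int\frac1g\Big)^{-1}.\tag{3}$$

### 4.2 Reduction to the Walk Tree

We prove Theorem 1. The difficulty is that the true posteriors at different nodes may depend strongly on common distant data, so their empirical distribution need not concentrate. We instead follow the *conditional* law of the posterior at a node, given all data not involving that node. These random laws approximately obey the tree recursion. All distant dependence is then absorbed into a random boundary condition.

Throughout, $C,\ell,T$ are fixed and $K$ denotes constants depending only on them. A quantity is $o(1)$ if it tends to zero as $\delta\to0$ and $J\to\infty$, uniformly over $n$, the model, and the nodes and sets involved. We write $S+v$ for $S\cup\{v\}$.

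#### 4.2.1 Removing a Node

Draw $\lambda$ uniformly from $[0,\sqrt\delta]$. Reveal the label of each truncated node, and reveal each other label independently with probability $1-e^{-\lambda}$. Let $X_v^+$ consist of $X_v$ and the outcome at $v$. Define $\rho_v^+$ from $X_v^+$, given $\lambda$, as $\rho_v$ was defined from $X_v$.

For a set $S$ of nodes, let $Y^S$ consist of $\lambda$, the $X_v^+$ with $v\notin S$, and the $A_{vw}$ with $v,w\notin S$. For $v\notin S$, let $m_v^S$ be the posterior of $y_v$ given $Y^S$.

**Lemma 4.4.** *If $R$ is disjoint from $S$, $|R|\le2$ and $w\notin S\cup R$, then*
$$I\big(y_w;\,y_R,Y^S\mid Y^{S\cup R}\big)\le K\sqrt\delta.$$

*Proof.* Given $\lambda$, the labels and data inside $R$ are independent of those outside $R$, so we may condition on them. The remaining new data are the $A_{rx}$ with $r\in R$ and $x\notin S\cup R$. Each is an independent noisy view of a single label $y_x$.

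Let $W$ denote all the other data. By Lemma 4.1,
$$I(y_w;A_{rx}\mid W)\le4C^4\delta\,I(y_w;y_x\mid W).$$
The right side is the information obtained by revealing $y_x$ with probability $4C^4\delta$. Replace the observations by such revelations one at a time. The total information does not decrease.

The result is at most the effect of raising $\lambda$ by some $\delta'\le K\delta$. Let $F(\lambda)\in[0,\log C]$ be the conditional entropy of $y_w$ given $Y^{S\cup R}$ at a fixed $\lambda$. The information is then at most
$$\frac1{\sqrt\delta}\int_0^{\sqrt\delta}\big(F(\lambda)-F(\lambda+\delta')\big)\,d\lambda\le\frac{\delta'\log C}{\sqrt\delta}.\qquad∎$$

Fix $v\notin S$. Under the *reference law*, $X_v^+$ and the $A_{vw}$ with $w\in N(v)\setminus S$ are independent and have their marginal laws. Given pairs of probability vectors $z_w=(m_w,b_w)$, define
$$U=\rho_v^+(X_v^+)\prod_wL_{vw}(A_{vw})m_w,\qquad V=\rho_v(X_v)\prod_wL_{vw}(A_{vw})b_w.\tag{4}$$
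Under the reference law, every coordinate of $U$ and $V$ has mean one and second moment at most $Ce^{C^2T}$.

The *product law* of $(y_v,X_v^+,(A_{vw})_w)$ has density $U_i/C$ on $\{y_v=i\}$ relative to the reference law. It is the law obtained when the labels $y_w$ are independent with distributions $m_w$. Under it, the posterior of $y_v$ is $[U]$.

**Lemma 4.5.** *Let $S'=S$ or $S'=S+x$, with $v\notin S'$. Given $Y^{S+v}$, the law of $\big(y_v,X_v^+,(A_{vw})_{w\in N(v)\setminus S'}\big)$ is within $o(1)$, in expected total variation, of the product law with inputs $m_w^{S'+v}$.*

*Proof.* Order the neighbours and use the chain rule for divergence. The law of $(y_v,X_v^+)$ is the same on both sides.

At step $w$, both laws of $A_{vw}$ are outputs of the same channel. One input is $m_w^{S'+v}$. The other is the posterior of $y_w$ given $Y^{S+v}$, $y_v$ and the earlier observations. By Lemma 4.4 with $R=(S'\setminus S)+v$, the expected divergence between the inputs is at most $K\sqrt\delta$. By Lemma 4.1, the step costs at most $Kt_{vw}\sqrt\delta$. Sum over $w$ and apply Pinsker's inequality. ∎

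#### 4.2.2 Evolution of the Conditional Laws

Define the self-avoiding messages as follows. The vector $b_v^{S,0}$ is uniform, and $b_v^{S,k}=[V]$ with inputs $b_w^{S+v,k-1}$ in (4). Put
$$z_v^{S,k}=(m_v^S,b_v^{S,k}),\qquad \mu_v^{S,k}=\operatorname{Law}\big(z_v^{S,k}\mid Y^{S+v}\big).$$
The pair $z_v^{S,k}$ is a function of $Y^{S+v}$, $X_v^+$ and $(A_{vw})_{w\in N(v)\setminus S}$. Indeed, either the label of $v$ is revealed or all its other pairs are uninformative.

For a law $\Gamma$ of $(U,V)$, let $\Psi(\Gamma)$ be the law of $([U],[V])$ under the probability measure $(|U|/C)\,d\Gamma$. Define *ideal laws* by
$$\hat\mu_v^{S,0}=\mu_v^{S,0},\qquad \hat\mu_v^{S,k}=\Psi(\hat\Gamma).$$
Here $\hat\Gamma$ is the law of (4) under the reference law at $\lambda=0$, with inputs drawn independently from the laws $\hat\mu_w^{S+v,k-1}$.

The ideal laws are random, but each realization describes an exact inference problem on a tree. The label $y_v$ is independent of $Y^{S+v}$, so the first component of $\mu_v^{S,0}$ has uniform mean. It is therefore the posterior in some noisy observation of a uniform label: given label $i$, observe $m$ with density $Cm_i$ relative to its law. Place these observations at the leaves.

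By Bayes' rule and induction, $\hat\mu_v^{S,k}$ is then the joint law of two tree posteriors $(m,b)$. The posterior $b$ uses features and pair observations. The posterior $m$ also uses the leaf observations and the labels of copies of truncated nodes above the leaves. In particular $\mathbb E[m\mid b]=b$, and so
$$\mathbb E_{\hat\Gamma}[U\mid V]=V.\tag{5}$$

**Proposition 4.6.** *For each $k\le\ell$ and $v\notin S$:*

- *(a) $\mathbb E\,W_1(\mu_v^{S,k},\hat\mu_v^{S,k})=o(1)$, where $W_1$ is the Wasserstein distance.*
- *(b) $\mathbb E|z_v^{S,k}-z_v^{S+x,k}|=o(1)$ for $x\notin S+v$.*
- *(c) $\mathbb E|b_v^{S,k}-H_v^{(k)}(\chi(S))|=o(1)$ if $|S|\le\ell-k$.*

*Proof.* The first component in (b) is controlled for every $k$ by Lemma 4.4 and Pinsker's inequality. Everything else is trivial for $k=0$. Assume the proposition for $k-1$.

Write $S'=S+v$ and $t_w=t_{vw}$. Let $z_w,\mu_w,\hat\mu_w$ denote the objects with superscript $(S',k-1)$. Let $\Gamma$ be the law of (4) under the reference law, with the realized inputs $z_w$ held fixed.

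*Step 1: the transforms depend on linear statistics.* Fix an admissible $\alpha\in\mathbb C^{2C}$ and define $\varphi_w$ by
$$1+t_w\varphi_w(m,b)=\int\big(L_{vw}(a)m,\ L_{vw}(a)b\big)^\alpha\,\nu_{vw}(da).$$
The functions $\varphi_w$ are bounded and equicontinuous, with bounds depending only on $\alpha$ and $C$.

To see this, let $\xi=(L(a)m,L(a)b)$. Each coordinate of $\xi$ has mean one, so $t_w\varphi_w$ is the integral of
$$R(\xi)=\xi^\alpha-1-\sum_i\alpha_i(\xi_i-1).$$
Each $\xi_i$ lies within $e(a)$ of one and is $e(a)$-Lipschitz in $(m,b)$. Where $e\le1/2$, Taylor's theorem bounds both $R$ and its Lipschitz constant in $(m,b)$ by $O(e^2)$. The set $\{e>1/2\}$ has measure at most $4C^2t_w$, and $R$ is bounded and uniformly continuous on $[0,C^2]^{2C}$. This proves the claim.

By independence, $\Gamma(x^\alpha)$ is a feature factor times $\prod_w(1+t_w\varphi_w(z_w))$. Likewise, $\hat\Gamma(x^\alpha)$ is a feature factor times $\prod_w(1+t_w\hat\mu_w(\varphi_w))$. The two feature factors are bounded and differ by $O(\sqrt\delta)$. Since $\sum_wt_w^2\le T\delta$, each product is within $O(\delta)$ of the exponential of the corresponding sum. Hence
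$$|\Gamma(x^\alpha)-\hat\Gamma(x^\alpha)|\le O(1)\,\Big|\sum_wt_w\big(\varphi_w(z_w)-\hat\mu_w(\varphi_w)\big)\Big|+o(1).\tag{6}$$

*Step 2: a conditional law of large numbers.* By (a) for $k-1$ and equicontinuity, we may replace $\hat\mu_w$ by $\mu_w$ in (6) at an expected cost of $o(1)$. Put $\zeta_w=\varphi_w(z_w)-\mu_w(\varphi_w)$, so that $\mathbb E[\zeta_w\mid Y^{S'+w}]=0$.

For $x\ne w$, let $f=\varphi_x(z_x^{S'+w,k-1})$ and
$$\zeta_x'=f-\mathbb E[f\mid Y^{S'+w+x}].$$
This is a function of $Y^{S'+w}$, so it is orthogonal to $\zeta_w$. Moreover,
$$\mathbb E|\zeta_x-\zeta_x'|\le2\,\mathbb E|\varphi_x(z_x)-f|+\mathbb E\big|\mathbb E[f\mid Y^{S'+x}]-\mathbb E[f\mid Y^{S'+w+x}]\big|.$$
The first term is $o(1)$ by (b) for $k-1$. For the second, $f$ is a bounded function of $Y^{S'+w+x}$ and the observations at $x$ that avoid $S'+w$. Under either conditioning, Lemma 4.5 puts these observations within $o(1)$ of the same product law. So the second term is also $o(1)$.

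Thus $\mathbb E\,\zeta_w\overline{\zeta_x}=o(1)$ for $w\ne x$, and
$$\mathbb E\Big|\sum_wt_w\zeta_w\Big|^2\le O(T\delta)+T^2o(1)=o(1).$$
By (6), Lemma 4.2 and the second-moment bound after (4),
$$\mathbb E|\Gamma(g)-\hat\Gamma(g)|=o(1)\tag{7}$$
for every fixed continuous $g$ of at most linear growth.

*Step 3: normalization.* Fix $\eta>0$. Let $\omega(V)\in[0,1]$ be continuous, equal to zero for $|V|\le\eta$ and to one for $|V|\ge2\eta$. By (5),
$$\hat\Gamma\big(|U|(1-\omega)\big)=\hat\Gamma\big(|V|(1-\omega)\big)\le2\eta.$$
By (7), the same bound holds for $\Gamma$ in expectation, up to $o(1)$.

Apply (7) to $g=|U|\,\omega(V)f([U],[V])$, with $f$ ranging over a finite net of bounded Lipschitz functions. Letting $\eta\to0$ gives $\mathbb E\,W_1(\Psi(\Gamma),\hat\mu_v^{S,k})=o(1)$.

If two joint laws of a label and an observation are within total variation $\tau$, their posteriors are within $4\tau$ in expected $\ell_1$ distance. Lemma 4.5 therefore gives $\mathbb E|m_v^S-[U]|=o(1)$, and then $\mathbb E\,W_1(\mu_v^{S,k},\Psi(\Gamma))=o(1)$. This proves (a). The same lemma shows that, under the true law,
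$$\Pr(|V|\le\eta)\le2\eta+o(1).\tag{8}$$

*Step 4: stability of the messages.* Let $V'$ be obtained from $V$ by omitting the factors in a set $O$ and replacing the other inputs $b_w$ by $b_w'$. Suppose that $O$ and the $b_w'$ are functions of $Y^{S+v}$ and the colours. Put
$$\Delta=\sum_{w\in O}t_w+\sum_{w\notin O}t_w|b_w-b_w'|.$$
Fix a coordinate, and let $\xi_w,\xi_w'$ be the corresponding factors of $V,V'$, with $\xi_w'=1$ on $O$. Under the reference law,
$$\mathbb E\Big(\prod\xi_w-\prod\xi_w'\Big)^2=\prod\mathbb E\xi_w^2-2\prod\mathbb E\xi_w\xi_w'+\prod\mathbb E\xi_w'^2.$$
Each factor on the right is at most $1+C^2t_w$. Also
$$|\mathbb E\xi_w^2-\mathbb E\xi_w\xi_w'|=|\mathbb E(\xi_w-1)(\xi_w-\xi_w')|$$
is at most $C^2$ times the $w$th term of $\Delta$, and the same holds with $\xi_w,\xi_w'$ exchanged. Telescoping bounds the reference second moment of $|V-V'|$ by $K\Delta$.

Given the labels, the colours and $Y^{S+v}$, the true law of the observations at $v$ has a density with reference second moment at most $K$. By Cauchy–Schwarz, $\mathbb E|V-V'|\le K\sqrt{\mathbb E\Delta}$ under the true law. Since $|[V]-[V']|\le2|V-V'|/|V|$, estimate (8) shows that $\mathbb E\Delta=o(1)$ implies $\mathbb E|[V]-[V']|=o(1)$.

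For (b), take $O=\{x\}\cap N(v)$ and $b_w'=b_w^{S'+x,k-1}$. For (c), take $O=\{w\in N(v)\setminus S:\chi(w)\in\chi(S')\}$ and $b_w'=H_w^{(k-1)}(\chi(S'))$. For $w\notin O$ this vector uses no node of $S'$, and each $w$ belongs to $O$ with probability at most $\ell/J$. In both cases the induction hypothesis gives $\mathbb E\Delta=o(1)$. ∎

*Proof of Theorem 1.* Let $m=m_u^\emptyset$ and $H=H_u^{(\ell)}(\emptyset)$. Let $\mathcal E^+=1-\mathbb E\max_im_i$ be the Bayes error with the revealed labels. Then
$$\mathcal E^+\le\mathcal E_u^*\le\mathcal E_u\le\mathcal E^++\mathbb E|m-H|.$$
By Proposition 4.6, the law of $(m,H)$ is within $o(1)$ of the average of $\hat\mu_u^{\emptyset,\ell}$.

Under each realization of this ideal law, the second component is the posterior $b$ of Definition 3.1. The first is a conditional expectation of $\bar m$ given data that determine $b$. By Jensen's inequality,
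$$0\le\mathbb E\max_im_i-\mathbb E\max_ib_i\le\mathbb E|m-b|\le G_u$$
under the ideal law. Hence all three errors lie in $[\mathcal E^+-o(1),\ \mathcal E^++G_u+o(1)]$. ∎

### 4.3 Specialization to Two Symmetric Classes

Walk trees are inhomogeneous and our features need not be symmetric, so we need a uniform tree estimate that is not contained in [18].

Consider a finite tree with root $o$. The sign $\sigma_o$ is uniform. The products $\sigma_v\sigma_{\mathrm{parent}(v)}$ are independent of it and of each other, with means $\theta_v\in[-1,1]$. The vertices carry conditionally independent features $X$. Let $|v|$ be the depth of $v$, and let $\Theta_v$ be the product of the correlations on its path to $o$. Define
$$\operatorname{Inf}_v=\mathbb E\big(\mathbb E[\sigma_o\mid X,\sigma_v]-\mathbb E[\sigma_o\mid X]\big)^2.$$
Define $\Delta_k$ in the same way, with $\sigma_v$ replaced by all the signs at depth $k$. Both quantities are reductions in mean squared error.

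**Proposition 4.7.** *Let $\kappa=10^{-5}$. If every feature has signal-to-noise ratio at least $s\in(0,1]$, then $\Delta_{\ell-1}\le2(1+\kappa s)^{-\ell}$.*

After deleting independent subtrees and flipping signs, we may assume that every $\theta_v$ lies in $(0,1]$.

#### 4.3.1 Influence Along One Path

Let $v=w_0,\dots,w_k=o$ be the path from $v$ to the root. After removing its edges, let $W_j$ be the data in the component of $w_j$. Retain each path edge independently with probability $\theta^2$, where $\theta$ is its correlation. This splits the path into blocks. For a block $I$, let $f(I)$ be the reciprocal of the mmse obtained when $(W_j)_{j\in I}$ are independent observations of one common sign.

**Lemma 4.8.** *For arbitrary features,*
$$\operatorname{Inf}_v\le\Theta_v^2\operatorname{BC}(W_0)\qquad\text{and}\qquad\operatorname{Inf}_v\le\frac{2\Theta_v^2}{\mathbb E\prod_If(I)}.$$

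*Proof.* By approximation in total variation, we may assume that each $W_j$ has positive densities $f_{j,\pm}$. Let $h_j=\frac12\log(f_{j,+}/f_{j,-})$, and let $\mathsf M$ be the measure with density $\prod_j\sqrt{f_{j,+}f_{j,-}}$. Relative to $\mathsf M$, the data have density
$$Z=\mathbb E_\sigma\exp\sum_jh_j\sigma_{w_j}.$$
Write the posterior mean of $\sigma_v$ as $\tanh b$. The $2\times2$ matrix of contributions to $Z$, indexed by $(\sigma_v,\sigma_o)$, is a product of transfer matrices and has determinant $\Theta_v/4$. The posterior covariance of the two signs is therefore $\Theta_v/Z^2$, and
$$\operatorname{Inf}_v=\mathbb E\frac{\operatorname{Cov}(\sigma_o,\sigma_v\mid X)^2}{\operatorname{Var}(\sigma_v\mid X)}=\Theta_v^2\int\frac{\cosh^2b}{Z^3}\,d\mathsf M.\tag{9}$$

Let $Z'$ and $a$ be the analogues of $Z$ and $b$ for the same fields $h_j$ and squared edge correlations. Put $N=Z/\cosh b$ and $N'=Z'/\cosh a$. We claim that
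$$N\ge1,\qquad N^2\ge N'\cosh^4(a-b).\tag{10}$$
Build both chains from $o$ towards $v$, starting with $N=N'=1$ and $a=b=0$. Adding a field at the current endpoint leaves $N$, $N'$ and $a-b$ unchanged. Crossing an edge of correlation $e^{-\tau}$ leaves $Z,Z'$ unchanged and runs the equations $\dot b=-\frac12\sinh2b$ and $\dot a=-\sinh2a$ for time $\tau$. Along this flow, $\frac d{d\tau}\log N=\sinh^2b\ge0$, and
$$\begin{aligned}\frac d{d\tau}\log\frac{N^2}{N'\cosh^4(a-b)}&=2\sinh^2b-2\sinh^2a+4\tanh(a-b)\big(\sinh2a-\tfrac12\sinh2b\big)\\&=6\cosh(a+b)\sinh(a-b)\tanh(a-b)\ge0.\end{aligned}$$
This proves (10).

Since $Z\ge\cosh b$, the integrand in (9) is at most one. The mass of $\mathsf M$ is $\prod_j\operatorname{BC}(W_j)$, which gives the first bound. For the second, (10) gives
$$\frac{Z^3}{\cosh^2b}=N^3\cosh b\ge N'\cosh(a-b)\cosh b\ge\frac{Z'}2.$$
The chain with squared correlations assigns independent uniform signs to the blocks. Thus $Z'=\mathbb E\prod_I\cosh h_I$, where $h_I=\sum_{j\in I}h_j$. For a fixed partition, $\int\prod_I(\cosh h_I)^{-1}d\mathsf M=\prod_If(I)^{-1}$. Now apply (3). ∎

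#### 4.3.2 Summing Over Paths

*Proof of Proposition 4.7.* Define conductances, from the leaves upward, by
$$c_w=s+\sum_{j\text{ child of }w}d_j,\qquad\frac{d_j}{1+d_j}=\theta_j^2\frac{c_j}{1+c_j}.$$
By Lemma 4.3 and induction, the features in the subtree of $j$ have signal-to-noise ratio at least $c_j$ about $\sigma_j$, and at least $d_j$ about its parent. Put $P_w=(1+s)\prod_j(1+d_j)$.

*A recursion along a path.* Start at $v$ with $(x_1,x_2,x_3)=(1,1,1)$ and move towards the root. At a vertex $w$, apply
$$(x_1,x_2,x_3)\mapsto\big(x_1,\ \sqrt P\,x_2,\ \max\{x_3+gx_1,\sqrt P\,x_2\}\big).$$
Here $(g,P)=(c_v,P_v)$ if $w=v$, and $(g,P)=(c_w-d_j,\,P_w/(1+d_j))$ if the path arrives from the child $j$. Across an edge of correlation $\theta$, replace each $x_i$ by $\theta^2x_i+(1-\theta^2)x_3$. Let $D_v$ be the final value of $x_3$.

We have $\mathbb E\prod_If(I)\ge D_v$. To see this, let $F$ be the product of $f$ over completed blocks, and let $I$ be the current block, with $f(\emptyset)=1$. Lemma 4.3 gives $f(I+w)\ge f(I)+g$ and $f(I)\ge\prod_I\sqrt P$. By induction, $x_1,x_2,x_3$ are lower bounds on $\mathbb EF$, $\mathbb E[F\prod_I\sqrt P]$ and $\mathbb E[Ff(I)]$, respectively. Lemma 4.8 now gives
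$$\operatorname{Inf}_v\le2\Theta_v^2/D_v,\tag{11}$$
where $D_v$ depends on the features only through $s$.

*Three invariants.* Put $r=1+\kappa s$. For a vertex $w$ define
$$\Sigma_i(w)=\frac s2\sum_v r^{|v|-|w|+1}\,\frac{(\Theta_v/\Theta_w)^2}{x_i^{v,w}}.$$
The sum is over the subtree of $w$, and $x^{v,w}$ is the state of the path from $v$ just after its step at $w$. With $c_*=2\cdot10^4$, we show by induction that $\Sigma_i(w)\le\beta_i(c_w)$, where
$$\beta_1(c)=\frac c{\min\{1,(2-c/c_*)_+\}},\qquad\beta_2(c)=\frac{3\min\{c,20\}}{\sqrt{1+c}},\qquad\beta_3(c)=\begin{cases}\frac c{1+c}&c\le c_*,\\[2pt]\frac c{2(1+c)}&c>c_*.\end{cases}$$
Here $\beta_1(c)=\infty$ for $c\ge2c_*$. We repeatedly use
$$r(c-s/2)\le c\qquad\text{for }c\le2c_*.\tag{12}$$

*The edge step.* Consider a child with parameters $c,d,\theta$ and sums $\Sigma_i\le\beta_i(c)$. Let $\Sigma_i'$ be these sums after the edge update, including the new factor $\theta^2$. We show that $\Sigma_i'\le\beta_i(d)$.

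For $i=3$, this follows from $\Sigma_3'=\theta^2\Sigma_3$ and $d\le c$. For $i=1,2$, inequality (3) gives
$$\frac1{\Sigma_i'}\ge\frac1{\beta_i(c)}+\frac{\theta^{-2}-1}{\beta_3(c)}.$$
The last term equals $1/d-1/c$ if $c\le c_*$, and twice that if $c>c_*$.

As a function of $1/c$, the quantity $1/\beta_1(c)$ is $2$-Lipschitz and has slope one for $c\le c_*$. This settles $i=1$. In the same variable, $1/\beta_2(c)$ has slope $(2+c)/(6\sqrt{1+c})\le1$ for $c<20$, and negative slope for $c>20$. This settles $i=2$.

*The vertex step.* Write $c=c_w$ and $P=P_w$. A leaf is the case with no children. Since $\beta_1(c)/c$ is nondecreasing and at least one, (12) gives
$$\Sigma_1(w)\le r\Big(\frac s2+\sum_j\beta_1(d_j)\Big)\le r\Big(c-\frac s2\Big)\frac{\beta_1(c)}c\le\beta_1(c).$$

Next, with $c'=s+\sum_j\min\{d_j,20\}$,
$$\Sigma_2(w)\le\frac r{\sqrt P}\Big(\frac s2+\sum_j\sqrt{1+d_j}\,\beta_2(d_j)\Big)\le\frac{3r(c'-s/2)}{\sqrt P}.$$
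If $c\le20$, this is at most $\beta_2(c)$ by (12) and $P\ge1+c$.

If $c>20$, then $c'\ge20$. The ratio $P/(1+c)$ is nondecreasing in each $d_j$, and $1+x\ge21^{x/20}$ on $[0,20]$. Therefore
$$\frac P{1+c}\ge\frac{21^{c'/20}}{1+c'}\ge(21/e)^{c'/20-1}.$$
Since $\frac12\log(21/e)>1.02$, we obtain
$$20\sqrt{P/(1+c)}\ge20+1.02(c'-20)\ge r(c'-s/2).$$
So again $\Sigma_2(w)\le\beta_2(c)$.

Finally, if $c>c_*$, then $\Sigma_3(w)\le\Sigma_2(w)\le60/\sqrt{1+c}\le\beta_3(c)$. If $c\le c_*$, then by (3) the child $j$ contributes at most
$$r\Big(\frac1{\beta_3(d_j)}+\frac{c-d_j}{\beta_1(d_j)}\Big)^{-1}=\frac{rd_j}{1+c}.$$
The vertex $w$ itself contributes at most $rs/(2(1+c))$. By (12), the total is at most $\beta_3(c)$. This completes the induction, and in particular $\Sigma_3(o)\le1$.

*From influences to the boundary.* Reveal each sign at depth $k$ independently with probability $\pi$. Minus the derivative of the root's mmse in $\pi$ is the sum over $|v|=k$ of $\operatorname{Inf}_v$, computed with the other revelations included among the features. Bound (11) still applies to these richer features. Integrating over $\pi$ gives $\Delta_k\le\sum_{|v|=k}2\Theta_v^2/D_v$, and hence
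$$s\sum_kr^{k+1}\Delta_k\le4\Sigma_3(o)\le4.$$
By the Markov property, $\Delta_k$ is nonincreasing in $k$. Thus $(r^\ell-1)\Delta_{\ell-1}\le4\kappa$. Adding $\Delta_{\ell-1}\le1$ proves the proposition. ∎

#### 4.3.3 Removing the Bound on the Weights

*Proof of Theorem 2.* Let each $N(v)$ be a maximal set of weight at most $T$. Since $t_{vw}\le1$, the listening set of a truncated node has weight at least $T-1$.

On the walk tree, the pair observations are independent with their marginal laws. Given them, the labels follow the sign process of this section, with correlations $\theta_{vw}(A_{vw})$. The $\ell_1$ distance between two binary posteriors equals the absolute difference of their means. So $G_u^2$ is at most the expected reduction in mmse caused by the revelations in Definition 3.1.

We may first reveal every label at depth $\ell-1$, which makes deeper labels irrelevant. By Proposition 4.7, this reduces the mmse by at most $2(1+\kappa s)^{-\ell}$.

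Next reveal, one at a time, the copies $v$ of truncated nodes at depth at most $\ell-2$. Each child $j$ of $v$ has a feature whose mmse about $\sigma_v$ is at most $1-\theta_j^2s/2$. By Lemmas 4.8 and 4.3, revealing $v$ reduces the mmse by at most
$$\Theta_v^2\prod_j(1-\theta_j^2s/2)^{1/2}.$$
The children of $v$ have total weight at least $T-1-\ell$. By independence and Jensen's inequality, the expectation of this bound is at most $\mathbb E\Theta_v^2\cdot e^{-s(T-1-\ell)/4}$. Also $\sum_{|v|=k}\mathbb E\Theta_v^2\le T^k$. Hence
$$G_u^2\le2(1+\kappa s)^{-\ell}+\ell\,T^\ell e^{-s(T-1-\ell)/4},\tag{13}$$
and the second term is absent if no node is truncated.

Choose $\ell=O(s^{-1}\log(1/\varepsilon))$, and then $T$, so that each term is at most $\varepsilon^2/8$. Then $G_u\le\varepsilon/2$. Theorem 1 with accuracy $\varepsilon/2$ finishes the proof. ∎

### 4.4 Regular Base Graphs

*Proof of Theorem 3.* In both cases $t\to0$ and $Dt$ is bounded, so each node may listen to all its informative base neighbours. By Theorem 1 and (13), it suffices to find the limit of $\mathcal E_u^{\rm tree}$ for fixed $\ell$ and then let $\ell\to\infty$. We may assume $t>0$, since otherwise only the root's feature matters. Every vertex of the walk tree above depth $\ell$ then has between $D-\ell$ and $D$ children, whatever the base graph.

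In the first case, the cluster of the root formed by retained edges converges in total variation to the stated Poisson tree. An edge that is not retained has correlation $O(1/D)$. Start from the features in the cluster and reveal, one at a time, the labels of the vertices attached to it by such edges. This dominates all the remaining features. By Lemma 4.8, the expected reduction in mmse is at most the expected sum of $\Theta_v^2$ over these vertices, which is $O(1/D)$. Hence $\mathcal E_u^{\rm tree}\to e_{\ell-1}$.

In the second case, half the log-odds at a vertex with label $\pm1$ is an $\mathcal N(\pm\gamma^2,\gamma^2)$ feature term plus the independent terms $\operatorname{artanh}(\theta_jx_j)$. Here $x_j$ is the posterior mean of child $j$ given its subtree. The pair $(\theta_j,x_j)$ has density $1\pm\theta_jx_j$ relative to a law under which its coordinates are independent and centred.

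Each term is therefore uniformly $o(1)$, with mean $\pm t\,\mathbb Ex_j^2+o(t)$ and variance $t\,\mathbb Ex_j^2+o(t)$. By the central limit theorem and induction, half the log-odds at height $k$ converges to $\mathcal N(\pm c_k,c_k)$, where
$$c_0=0,\qquad c_{k+1}=\gamma^2+\Lambda\,\mathbb E\tanh^2(c_k+\sqrt{c_k}\,g).$$
Thus $\mathcal E_u^{\rm tree}\to\Phi(-\sqrt{c_\ell})$. The expectation above is one minus the mmse of a Gaussian observation of a sign, so it is bounded, continuous and nondecreasing in $c_k$. Hence $c_\ell$ increases to the smallest solution of (2). ∎

## 5 Conclusion and Future Work

For two symmetric classes, the optimality of message passing does not require a tree-like graph. Bounded depth and width come arbitrarily close to the global Bayes error at every node, provided that individual pairs are sufficiently weak. For more classes, the loss is bounded by the value of the boundary on an explicit tree.

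Three limitations remain.

1. The proof uses compactness, so it gives no useful estimate of $\delta$ or of the width.
2. We do not settle whether the excess error of the best local classifier tends to zero with its radius on every graph when the pair information is a fixed constant. Theorem 2 requires that information to be small in terms of the target accuracy.
3. The encoders are set to the true likelihoods. We do not study learning them, or whether ordinary belief propagation without colours has the same guarantee.

## References

[1] E. Abbe and E. Boix-Adserà. An information-percolation bound for spin synchronization on general graphs. *Annals of Applied Probability*, 2020.

[2] E. Abbe, E. Cornacchia, Y. Gu and Y. Polyanskiy. Stochastic block model entropy and broadcasting on trees with survey. *COLT*, 2021. arXiv:2101.12601.

[3] N. Alon, R. Yuster and U. Zwick. Color-coding. *Journal of the ACM*, 1995.

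[4] A. Baranwal. The value of depth in message passing on sparse graphs: a Kesten–Stigum dichotomy. arXiv:2607.16676, 2026.

[5] A. Baranwal, K. Fountoulakis and A. Jagannath. Optimality of message-passing architectures for sparse graphs. arXiv:2305.10391, 2023.

[6] Z. Bao, Q. Han and X. Xu. A leave-one-out approach to approximate message passing. arXiv:2312.05911, 2023.

[7] J. K. Behne and G. Reeves. Fundamental limits for rank-one matrix estimation with groupwise heteroskedasticity. *AISTATS*, 2022.

[8] Y. Deshpande, E. Abbe and A. Montanari. Asymptotic mutual information for the balanced binary stochastic block model. *Information and Inference*, 2017.

[9] A. El Alaoui and A. Montanari. On the computational tractability of statistical estimation on amenable graphs. *Probability Theory and Related Fields*, 2021.

[10] W. Evans, C. Kenyon, Y. Peres and L. J. Schulman. Broadcasting on trees and the Ising model. *Annals of Applied Probability*, 2000.

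[11] Y. Gu and Y. Polyanskiy. Uniqueness of BP fixed point for the Potts model and applications to community detection. arXiv:2303.14688, 2023.

[12] A. Guionnet, J. Ko, F. Krzakala and L. Zdeborová. Low-rank matrix estimation with inhomogeneous noise. arXiv:2208.05918, 2022.

[13] V. Kanade, E. Mossel and T. Schramm. Global and local information in clustering labeled block models. *IEEE Transactions on Information Theory*, 2016.

[14] A. Montanari. Estimating random variables from random sparse observations. *European Transactions on Telecommunications*, 2008.

[15] E. Mossel and J. Xu. Local algorithms for block models with side information. arXiv:1508.02344, 2015.

[16] Y. Polyanskiy and Y. Wu. Application of the information-percolation method to reconstruction problems on graphs. *Mathematical Statistics and Learning*, 2020.

[17] D. Weitz. Counting independent sets up to the tree threshold. *STOC*, 2006.

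[18] Q. Yu and Y. Polyanskiy. Ising model on locally tree-like graphs: uniqueness of solutions to cavity equations. arXiv:2211.15242, 2022.
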